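# A Multi-Saddle $0.066$ Approximation Algorithm for Common-Kernel Bimatrix Games

Claude

*Autonomous unpublished manuscript*

Saddle Schedules, a Telescoping Regret Bound, and Certified Robustness

**Abstract**

A common-kernel game has payoffs

$$R_T=\frac{J+2T-T^{\mathsf T}}{3},\qquad C_T=R_T^{\mathsf T},\qquad T\in[0,1]^{m\times m}.$$

Gondauri showed that one auxiliary saddle problem yields a $1/5$-approximate Nash equilibrium of such a game. We give a deterministic polynomial-time algorithm that, for every rational kernel $T$, computes a rational symmetric $0.066$-approximate Nash equilibrium. The class, the payoff scale, and the ordinary additive notion of regret are unchanged, and the error bound falls by a factor greater than three.

The algorithm solves a fixed, though large, number of saddle problems. They are prescribed by a game-independent sequence of nonnegative matrices, which we call a schedule. A telescoping identity bounds the final regret by an explicit cost of the schedule, and we construct a schedule of small cost in closed form.

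A simpler schedule applies to every rational symmetric game $(A,A^{\mathsf T})$. For $n\ge2$, it uses $2n-1$ saddle problems and gives regret at most $(1/5+1/(2n))\,\omega$, where $\omega$ is the range of the entries of $(A+A^{\mathsf T})/2$. For a rational square game at entrywise distance $\eta^*$ from the common-kernel class, we obtain the bound $0.066+2\eta^*$. No optimality of these constants is claimed.

# 1 Introduction

A saddle problem supplies a strategy that satisfies one linear inequality against every deviation. The regret of a symmetric profile also contains a quadratic term, the payoff of the strategy against itself. If the strategy is assembled from many small pieces, most of this term consists of interactions between different pieces. Each such interaction is linear in the piece chosen later, so a sequence of saddle problems can account for it.

We apply this observation to the class

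$$\mathcal C_{\mathrm{CK}}=\left\{G_T=(R_T,R_T^{\mathsf T}):\ R_T=\frac{J+2T-T^{\mathsf T}}3,\ \ T\in[0,1]^{m\times m},\ m\ge1\right\},\tag{1}$$

where $J$ is the all-ones matrix. Gondauri [1] introduced this class and proved that a symmetric $1/5$-approximate equilibrium of any rational member can be computed in polynomial time. Open Problem 10.3 of [1] asks for the best attainable constant. Our main result, Theorem 5.6, lowers the upper bound to $0.066<1/15$.

**Why several saddles?** The algorithm builds several candidate strategies at once, and each saddle problem adds some probability mass to them. The value of that problem is bounded by letting the minimizer copy the maximizer. The resulting bound depends only on how the mass is distributed, so the choice of algorithm becomes a design problem for nonnegative matrices.

Two saddle problems already give $1/6$ on $\mathcal C_{\mathrm{CK}}$. With a single candidate, the analysis cannot go below $1/12$. Coupling many candidates approaches $1/15$. A final asymmetric coupling uses the bounds on $T$ itself, beyond those on its symmetric part, and reaches $0.066$.

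**Contributions and scope.** All results are unconditional and all algorithms are deterministic. Each algorithm returns a rational symmetric profile.

| Result | Rational input | Regret bound |
|---|---|---|
| Main algorithm (Theorem 5.6) | $G_T\in\mathcal C_{\mathrm{CK}}$ | $0.066$ |
| Range bound (Theorem 5.5) | symmetric game, integer $n\ge2$ | $(1/5+1/(2n))\,\omega$ |
| Rescaled bound (Corollary 5.7) | symmetric game with payoffs in $[0,1]$ | $0.198$ |
| Neighborhood bound (Corollary 5.8) | square game at distance $\eta^*$ from $\mathcal C_{\mathrm{CK}}$ | $0.066+2\eta^*$ |

**The role of normalization.** The constant $0.066$ refers to the scale in (1), on which payoffs can fill all of $[0,1]$. A normalized symmetric game embeds in $\mathcal C_{\mathrm{CK}}$ with its regrets divided by three [1, Proposition 4.3]. The corresponding constant for such games is therefore $0.198$.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 converts any schedule into an algorithm. Section 5 constructs the schedules and proves the approximation bounds. Section 6 lists limitations and open problems.

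# 2 Related literature and the remaining gap

## 2.1 Approximation algorithms and auxiliary zero-sum games

For general bimatrix games with payoffs in $[0,1]$, Bosse, Byrka, and Markakis start from an auxiliary zero-sum game [2]. The descent method of Tsaknakis and Spirakis [3] was refined to a $1/3+\delta$ guarantee by Deligkas, Fasoulakis, and Markakis [4]. Li and Li recently obtained approximately $0.30954+\delta$ [5]. Rubinstein ruled out a polynomial-time approximation scheme under the exponential-time hypothesis for PPAD [6].

For symmetric games, Kontogiannis and Spirakis proved a $1/3+\delta$ bound [7]. Soleymani, Jaillet, and Farina improved it to $1-1/\sqrt2+\delta\approx0.293+\delta$ [8]. Their algorithm is the closest to ours in method, since it also solves a sequence of zero-sum games and has a telescoping analysis. It repairs one strategy using games restricted to near-best responses. Our saddle problems range over tuples of unrestricted strategies and control a weighted sum of regrets.

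On $\mathcal C_{\mathrm{CK}}$, all these stated guarantees are weaker than the $1/5$ of [1, Theorem 5.4]. We take from [1] the class, kernel recovery, the symmetric regret identity, the affine embedding, and the projection argument.

## 2.2 Minimax arguments and layered averaging

Bounding a minimax value by the largest diagonal value is a special case of Fan's inequality [9]. Related arguments prove the existence of correlated equilibria [10] and of calibrated forecasts [11]. The idea of building a strategy in layers was suggested by the multiscale forecasters of Peng [12] and of Fishelson, Golowich, Mohri, and Schneider [13], although no calibration theorem is used below. Kannan and Theobald earlier measured equilibrium error relative to the sum of the two payoff matrices, for games of fixed rank [14].

**Novelty statement.** The contributions are the schedule bound of Theorem 4.4, the schedules of Section 5, and the guarantees that follow from them.

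| Work | Class covered | Stated guarantee, applied to $\mathcal C_{\mathrm{CK}}$ |
|---|---|---|
| Li and Li [5] | bimatrix | about $0.30954+\delta$ |
| Soleymani, Jaillet, and Farina [8] | symmetric | $1-1/\sqrt2+\delta$ |
| Gondauri [1] | common-kernel | $0.2$ |
| This paper | common-kernel | $0.066$ |

# 3 Definitions and computational framework

Let $\Delta_m$ be the probability simplex in $\mathbb R^m$. The regret of a profile $(x,y)$ in a game $G=(R,C)$ is

$$\rho_G(x,y)=\max\Big\{\max_h(Ry)_h-x^{\mathsf T}Ry,\ \ \max_h(C^{\mathsf T}x)_h-x^{\mathsf T}Cy\Big\}.$$

The profile is an $\varepsilon$-approximate Nash equilibrium ($\varepsilon$-ANE) if $\rho_G(x,y)\le\varepsilon$.

For a square matrix $D$ and $z\in\Delta_m$, put

$$f_D(z)=\max_h(Dz)_h-z^{\mathsf T}Dz.$$

This is the regret of $(z,z)$ in $(D,D^{\mathsf T})$. It is unchanged when a multiple of $J$ is added to $D$, and it is positively homogeneous in $D$. In particular,

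$$\rho_{G_T}(z,z)=\tfrac13 f_{D_T}(z),\qquad D_T=2T-T^{\mathsf T}.\tag{2}$$

The kernel is recovered from the game as $T=2R_T+R_T^{\mathsf T}-J$, so either may serve as the input.

All matrix inequalities are entrywise, and $[A]_+$ is the entrywise positive part. We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. The Euclidean norm of a vector is $\|\cdot\|$. For $r\times m$ matrices $X,Y$ and an $m\times m$ matrix $A$, define

$$\langle X,Y\rangle_A=\operatorname{tr}(XAY^{\mathsf T}).$$

This is the sum over $i$ of the $A$-payoff of row $i$ of $X$ against row $i$ of $Y$.

**Computational model.** Inputs are rational and encoded in binary. We use two standard facts. First, if $\mathcal X$ is a nonempty polytope and $B$ is affine in each argument, then

$$\min_{U\in\mathcal X}\max_{X\in\mathcal X}B(X,U)=\max_{X\in\mathcal X}\min_{U\in\mathcal X}B(X,U).$$

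Second, a rational linear program with a finite optimum can be solved exactly in polynomial time [15].

# 4 Saddle schedules and the telescoping regret bound

## 4.1 Schedules and their cost

**Definition 4.1** (Schedule). A *schedule* $\mathcal S$ of width $r$ and length $K$ consists of a positive vector $\phi\in\mathbb Q^r$ and nonnegative matrices $E_1,\dots,E_K\in\mathbb Q^{r\times r}$ such that

$$W_K\phi=\phi,\qquad\text{where }W_0=0,\quad W_t=E_1+\dots+E_t.$$

Its *charge matrices* and its *cost* are

$$\Lambda_t=2E_t-E_t^{\mathsf T}-W_{t-1}^{\mathsf T}E_t-E_t^{\mathsf T}W_{t-1},\qquad
\operatorname{cost}(\mathcal S)=\frac1{\|\phi\|^2}\sum_{t=1}^K\phi^{\mathsf T}[\Lambda_t]_+\phi.\tag{3}$$

The schedule is *symmetric* if every $E_t$ is symmetric.

Throughout this section, fix a schedule and a rational $m\times m$ matrix $D$, and put $M=(D+D^{\mathsf T})/2$. Assume one of the following:

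- **(A)** $D=2T-T^{\mathsf T}$ with $T\in[0,1]^{m\times m}$.
- **(B)** $M\in[0,1]^{m\times m}$ and the schedule is symmetric.

In case (A) we have $M=(T+T^{\mathsf T})/2$. Thus $M\ge0$ in both cases.

## 4.2 The auxiliary saddle problems

Both players of each auxiliary problem choose from the polytope

$$\mathcal X=\{X\in\mathbb R^{r\times m}:\ X\ge0,\ X\mathbf 1=\phi\}.$$

The algorithm reads the schedule backwards. It chooses $U_K,U_{K-1},\dots,U_1\in\mathcal X$ in this order and sets

$$Y_K=0,\qquad Y_{t-1}=Y_t+E_tU_t.\tag{4}$$

Then $Y_0\ge0$ and $Y_0\mathbf 1=W_K\phi=\phi$. Hence row $i$ of $Y_0$ equals $\phi_iy_i^{\mathsf T}$ for some $y_i\in\Delta_m$. The strategies $y_1,\dots,y_r$ are the *candidates*.

At step $t$ the matrix $Y_t$ is already known, and the saddle function is

$$B_t(X,U)=\langle X,E_tU\rangle_D-2\langle W_{t-1}X,E_tU\rangle_M+2\langle E_t(X-U),Y_t\rangle_M.\tag{5}$$

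It is affine in each of $X$ and $U$.

**Lemma 4.2** (Telescoping bound)**.** *For any choices $U_1,\dots,U_K\in\mathcal X$,*

$$\sum_{i=1}^r\phi_i^2f_D(y_i)\le\sum_{t=1}^K\max_{X\in\mathcal X}B_t(X,U_t).$$

*Proof.* For $X\in\mathcal X$ define

$$F_t(X)=\langle X,Y_t\rangle_D-2\langle W_tX,Y_t\rangle_M-\langle Y_t,Y_t\rangle_M.$$

Substitute $Y_{t-1}=Y_t+E_tU_t$ and $W_t=W_{t-1}+E_t$. Since $M$ is symmetric,

$$\begin{aligned}
F_{t-1}(X)-F_t(X)
&=\langle X,E_tU_t\rangle_D-2\langle W_{t-1}X,E_tU_t\rangle_M+2\langle E_tX,Y_t\rangle_M\\
&\qquad-2\langle E_tU_t,Y_t\rangle_M-\langle E_tU_t,E_tU_t\rangle_M\\
&=B_t(X,U_t)-\langle E_tU_t,E_tU_t\rangle_M.
\end{aligned}$$

The subtracted term is nonnegative because $M$, $E_t$, and $U_t$ are entrywise nonnegative. As $F_K=0$, summation gives $F_0(X)\le\sum_tB_t(X,U_t)$.

Now let row $i$ of $X$ be $\phi_i$ times a pure best response to $y_i$. Since $W_0=0$ and $y_i^{\mathsf T}My_i=y_i^{\mathsf T}Dy_i$, this choice gives $F_0(X)=\sum_i\phi_i^2f_D(y_i)$. □

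**Lemma 4.3** (Value of one saddle problem)**.** *For every $t$ and every $Y_t$,*

$$\min_{U\in\mathcal X}\max_{X\in\mathcal X}B_t(X,U)\le\phi^{\mathsf T}[\Lambda_t]_+\phi.$$

*Proof.* Exchange the minimum and maximum and take $U=X$. This bounds the left side by $\max_XB_t(X,X)$. The last term of (5) vanishes when $U=X$, so

$$B_t(X,X)=\langle E_t,XDX^{\mathsf T}\rangle-2\langle W_{t-1}^{\mathsf T}E_t,XMX^{\mathsf T}\rangle.$$

In case (A), put $Q=XTX^{\mathsf T}$. Then $XDX^{\mathsf T}=2Q-Q^{\mathsf T}$ and $2XMX^{\mathsf T}=Q+Q^{\mathsf T}$, which gives $B_t(X,X)=\langle\Lambda_t,Q\rangle$.

In case (B), put $Q=XMX^{\mathsf T}$. Symmetry of $E_t$ gives $\langle E_t,XDX^{\mathsf T}\rangle=\langle E_t,Q\rangle$ and $2E_t-E_t^{\mathsf T}=E_t$. Since $Q$ is symmetric, again $B_t(X,X)=\langle\Lambda_t,Q\rangle$.

In both cases $0\le Q\le XJX^{\mathsf T}=\phi\phi^{\mathsf T}$. Therefore $\langle\Lambda_t,Q\rangle\le\phi^{\mathsf T}[\Lambda_t]_+\phi$. □

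## 4.3 From a schedule to an algorithm

**Theorem 4.4** (Schedule bound)**.** *Assume* (A) *or* (B)*, and let $\delta>0$ be rational. By solving $K$ linear programs, one can compute a rational $z\in\Delta_m$ with*

$$f_D(z)\le\operatorname{cost}(\mathcal S)+\delta.$$

*The running time is polynomial in the encoding lengths of $D$, $\mathcal S$, and $\delta$.*

*Proof.* Write $B_t(X,U)=\langle X,\Gamma(U)\rangle+\gamma(U)$, where $\Gamma$ and $\gamma$ are affine. Then

$$\max_{X\in\mathcal X}B_t(X,U)=\gamma(U)+\sum_i\phi_i\max_h\Gamma(U)_{ih}.$$

Minimizing this over $\mathcal X$ is a linear program with $O(rm)$ variables and constraints. Let $U_t^*$ be an optimal solution.

We round each solution so that encoding lengths do not compound. Let $q=1+\lceil6m\|D\|_\infty/\delta\rceil$. In row $i$ of $U_t^*$, round the first $m-1$ entries down to multiples of $\phi_i/q$, and add the removed mass to the last entry. The result is $U_t\in\mathcal X$. Row $i$ of $V=U_t-U_t^*$ has $\ell_1$-norm at most $2m\phi_i/q$. By (5),

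$$B_t(X,U_t)-B_t(X,U_t^*)=\langle X,E_tV\rangle_D-2\langle W_{t-1}X+Y_t,\,E_tV\rangle_M.$$

Row $i$ of $E_tV$ has $\ell_1$-norm at most $(2m/q)(E_t\phi)_i$. The matrix $W_{t-1}X+Y_t$ is nonnegative, with row sums $(W_K-E_t)\phi\le\phi$. Also $\|M\|_\infty\le\|D\|_\infty$. The difference is therefore at most

$$\frac{6m\|D\|_\infty}{q}\,\phi^{\mathsf T}E_t\phi\le\delta\,\phi^{\mathsf T}E_t\phi.$$

These errors sum to $\delta\|\phi\|^2$. Lemmas 4.2 and 4.3 now give

$$\sum_i\phi_i^2f_D(y_i)\le\big(\operatorname{cost}(\mathcal S)+\delta\big)\|\phi\|^2.$$

A candidate of least regret thus satisfies the claimed bound.

Every entry in row $i$ of $U_t$ has the form $k\phi_i/q$ with an integer $0\le k\le q$. Hence all the matrices $Y_t$, and all the linear programs, have polynomial encoding length. □

**Algorithm 1: Scheduled Saddle Solver.** Given $D$, $\mathcal S$, and $\delta$: (1) set $Y_K=0$; (2) for $t=K,\dots,1$, minimize $\max_XB_t(X,U)$ over $U\in\mathcal X$, round the minimizer as above, and apply (4); (3) normalize the rows of $Y_0$; (4) evaluate their regrets exactly and return a row of least regret.

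**Example 4.5** (Two saddles give $1/6$)**.** Take $r=1$, $\phi=1$, and $E_1=E_2=1/2$. The charges are $1/2$ and $0$. For $D=D_T$, the two saddle problems, solved without rounding, give $u,w\in\Delta_m$ such that

$$x^{\mathsf T}Du\le x^{\mathsf T}Mu,\qquad x^{\mathsf T}Dw+(x-w)^{\mathsf T}Mu\le1\qquad\text{for all }x\in\Delta_m.$$

For $z=(u+w)/2$, adding these inequalities gives

$$x^{\mathsf T}Dz\le\tfrac12+\tfrac12w^{\mathsf T}Mu\le\tfrac12+z^{\mathsf T}Mz.$$

By (2), $(z,z)$ is a $1/6$-ANE of $G_T$.

*Remark* 4.6 (The limit of width one). For $r=1$, the cost is $\sum_tE_t[1-2W_{t-1}]_+$. This is a left Riemann sum of the nonincreasing function $[1-2s]_+$ on $[0,1]$, so it is at least $1/4$. A common-kernel bound below $1/12$ from Theorem 4.4 therefore requires several candidates.

# 5 Schedule construction, approximation bounds, and certified robustness

Our schedules have $n$ blocks and two phases. In the first phase, diagonal block $j$ grows to a level $g_j\le1/2$, at a charge of about $g_j(1-g_j)$. In the second phase, the blocks are joined one at a time. The levels are chosen so that the second phase has no positive charge.

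## 5.1 Levels and joining weights

Fix $n\ge2$. For $1\le j\le n+1$, define

$$\xi_j=\frac{(j-1)(j-2)}{n(n-1)},\qquad g_j=\frac{1-\xi_j}2,\qquad c_j=\frac{j-1}{n(n-1)},\qquad\lambda_j=g_j(1-g_j)=\frac{1-\xi_j^2}4.$$

Then $0\le g_j\le1/2$ and $g_{n+1}=0$.

**Lemma 5.1** (Balance and moments)**.** *For $1\le k\le j\le n$,*

$$\sum_{\substack{1\le i\le j\\ i\ne k}}c_{\max(i,k)}=1-g_k-g_{j+1}.\tag{6}$$

*Moreover,*

$$\frac1n\sum_{j=1}^n\lambda_j\le\frac15+\frac3{20n},\qquad\frac1n\sum_{j=1}^n\lambda_j^2\ge\frac2{45}.\tag{7}$$

*Proof.* Substitution gives $(k-1)c_k=1-g_k-g_{k+1}$ and $c_i=g_i-g_{i+1}$. The left side of (6) is $(k-1)c_k+\sum_{i=k+1}^jc_i$, which telescopes to the right side.

Next apply the identity $\sum_{i=1}^Ni^2(i-1)^2=N(N^2-1)(3N^2-2)/15$ with $N=n-1$:

$$\frac1n\sum_{j=1}^n\xi_j^2=\frac{3n^3-12n^2+13n-2}{15n^2(n-1)}\ge\frac{3n(n-1)(n-3)}{15n^2(n-1)}=\frac15-\frac3{5n}.$$

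This proves the first bound in (7).

For $j\le n$ we have $0\le\xi_j\le((j-1)/n)^2$. Thus $\lambda_j\ge(1-s^4)/4\ge0$ for all $s\in[(j-1)/n,\,j/n]$, and

$$\frac1n\sum_{j=1}^n\lambda_j^2\ge\frac1{16}\int_0^1(1-s^4)^2\,ds=\frac2{45}.\qquad\square$$

## 5.2 Cells

A cell specifies the inside of a block.

**Definition 5.2** (Cell). Let $a\in\mathbb Q^d$ be positive and put $P=aa^{\mathsf T}/\|a\|^2$. A *cell* consists of $a$, a matrix $Z\in\mathbb Q^{d\times d}$, and a positive vector $\psi(\lambda)\in\mathbb Q^d$ for each rational $\lambda\in[0,1/4]$, subject to:

- **(C1)** $a^{\mathsf T}Z=0$ and $P+Z\ge0$.
- **(C2)** $P+2Z-Z^{\mathsf T}\ge0$ and $P+2Z-Z^{\mathsf T}\ge\frac12Z^{\mathsf T}Z$.
- **(C3)** $\psi(\lambda)=a+\lambda Z\psi(\lambda)$.

We write $\zeta(\lambda)=\|Z\psi(\lambda)\|/\|a\|$.

For a square matrix $W$, let $L(W)=2W-W^{\mathsf T}-W^{\mathsf T}W$. The charge matrices of any schedule satisfy

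$$\Lambda_t=L(W_t)-L(W_{t-1})+E_t^{\mathsf T}E_t.\tag{8}$$

**Lemma 5.3** (Growth of a cell)**.** *Given a cell, put $H(\tau)=\tau P+\tau(1-\tau)Z$ for $0\le\tau\le1/2$.*

*(a) $PH(\tau)=H(\tau)^{\mathsf T}P=\tau P$.*

*(b) Both $H(\tau)$ and $L(H(\tau))$ are entrywise nondecreasing in $\tau$.*

*(c) For rational $\tau$, write $H=H(\tau)$, $\lambda=\tau(1-\tau)$, and $\psi=\psi(\lambda)$. Then*

$$P\psi=a,\qquad H\psi=\psi-(1-\tau)a,$$

$$\psi^{\mathsf T}L(H)\psi=\lambda\|a\|^2,\qquad\|\psi\|^2=\big(1+\lambda^2\zeta(\lambda)^2\big)\|a\|^2.$$

*Proof.* We have $P=P^{\mathsf T}=P^2$ and $PZ=0$, which gives (a).

For (b), the derivative $H'(\tau)=2\tau P+(1-2\tau)(P+Z)$ is nonnegative by (C1). With $\lambda=\tau(1-\tau)$, the relation $PZ=0$ gives

$$L(H(\tau))=\lambda(P+2Z-Z^{\mathsf T})-\lambda^2Z^{\mathsf T}Z.$$

The derivative of this matrix with respect to $\lambda$ is affine in $\lambda$. By (C2) it is nonnegative at $\lambda=0$ and at $\lambda=1/4$, and hence between them. Since $\lambda$ increases with $\tau$, part (b) follows.

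For (c), conditions (C1) and (C3) give $P\psi=a$, and so $H\psi=\tau a+\lambda Z\psi=\psi-(1-\tau)a$. Consequently

$$\psi^{\mathsf T}L(H)\psi=(\psi-H\psi)^{\mathsf T}H\psi=(1-\tau)\,a^{\mathsf T}(\tau a+\lambda Z\psi)=\lambda\|a\|^2.$$

The formula for $\|\psi\|^2$ follows from (C3), because $a$ is orthogonal to $Z\psi$. □

Part (c) explains the purpose of $Z$. It increases the weight $\|\psi\|^2$ of a block and leaves its principal charge $\lambda\|a\|^2$ unchanged.

## 5.3 The joined schedule

**Proposition 5.4** (Cost of the joined schedule)**.** *Every cell and every $n\ge2$ give an explicit schedule $\mathcal S$ of width $dn$ and length $2n-1$ with*

$$\operatorname{cost}(\mathcal S)\le\frac{\sum_{j=1}^n\Big(\lambda_j+\dfrac{1+\zeta(\lambda_j)^2}{4n}\Big)}{\sum_{j=1}^n\big(1+\lambda_j^2\,\zeta(\lambda_j)^2\big)}.\tag{9}$$

*If $Z=0$, the schedule is symmetric.*

*Proof.* Partition vectors into $n$ blocks of size $d$, and matrices accordingly. Let block $j$ of $\phi$ be $\psi_j=\psi(\lambda_j)$. The steps are as follows.

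- **Growth.** For $1\le t\le n$, let $W_t$ be block diagonal with $j$th block $H(tg_j/n)$, and put $E_t=W_t-W_{t-1}$.
- **Joining.** For $2\le j\le n$, let $E_{n+j-1}$ have the block $c_jP$ in positions $(j,k)$ and $(k,j)$ for every $k<j$, and zero blocks elsewhere.

All increments are nonnegative by Lemma 5.3(b). They are symmetric when $Z=0$.

*The fixed vector.* The matrix $W_{2n-1}$ has diagonal blocks $H(g_k)$ and off-diagonal blocks $c_{\max(i,k)}P$. By Lemma 5.3(c) and (6) with $j=n$, block $k$ of $W_{2n-1}\phi$ is

$$H(g_k)\psi_k+(1-g_k)a=\psi_k.$$

Thus $\mathcal S$ is a schedule, and

$$\|\phi\|^2=\|a\|^2\sum_{j=1}^n\big(1+\lambda_j^2\zeta(\lambda_j)^2\big).\tag{10}$$

*Joining steps.* Fix $2\le j\le n$. Write $E=E_{n+j-1}$ and $W=W_{n+j-2}$, and let double subscripts denote blocks. Since $E$ is symmetric, the charge is the symmetric matrix

$$\Lambda=E-W^{\mathsf T}E-EW.$$

It is nonpositive wherever $E$ vanishes, so it suffices to examine the blocks $(j,k)$ with $k<j$.

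Before this step, block column $j$ of $W$ contains only its diagonal block $H(g_j)$. Lemma 5.3(a) gives

$$(W^{\mathsf T}E)_{jk}=c_jH(g_j)^{\mathsf T}P=c_jg_jP.$$

The same lemma, together with (6) for $j-1$ in place of $j$, gives

$$(EW)_{jk}=c_j\sum_{i<j}PW_{ik}=c_j\big(g_k+(1-g_k-g_j)\big)P=c_j(1-g_j)P.$$

These two blocks sum to $E_{jk}$. Hence $\Lambda_{jk}=0$, and $[\Lambda]_+=0$.

*Growth steps.* For $t\le n$, equation (8) and Lemma 5.3(b) show that $\Lambda_t\ge0$. Summing (8) and applying Lemma 5.3(c),

$$\sum_{t=1}^n\phi^{\mathsf T}[\Lambda_t]_+\phi=\phi^{\mathsf T}L(W_n)\phi+\sum_{t=1}^n\|E_t\phi\|^2=\|a\|^2\sum_{j=1}^n\lambda_j+\sum_{t=1}^n\|E_t\phi\|^2.\tag{11}$$

Block $j$ of $E_t\phi$ equals $\alpha a+\beta Z\psi_j$, where $\alpha$ and $\beta$ are the increments of $\tau$ and $\tau(1-\tau)$ in that block at that step. They satisfy $0\le\beta\le\alpha=g_j/n\le1/(2n)$. By orthogonality, the block has squared norm at most $\|a\|^2(1+\zeta(\lambda_j)^2)/(4n^2)$. Insert this bound into (11) and divide by (10) to obtain (9). □

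## 5.4 The scalar cell and the range bound

For a square matrix $A$, let $\omega(A)$ be the largest entry of $(A+A^{\mathsf T})/2$ minus its smallest entry.

**Theorem 5.5** (Range bound)**.** *Given a rational square matrix $A$ and an integer $n\ge2$, one can compute a rational mixed strategy $z$ with*

$$f_A(z)\le\Big(\frac15+\frac1{2n}\Big)\omega(A).$$

*The algorithm solves at most $2n-1$ saddle problems and runs in time polynomial in $n$ and the encoding length of $A$. On rational common-kernel games, the regret is at most $1/15+1/(6n)$.*

*Proof.* Let $\alpha$ be the smallest entry of $(A+A^{\mathsf T})/2$. If $\omega(A)=0$, then $A-\alpha J$ is skew-symmetric, and an optimal strategy of that zero-sum game has regret zero.

Otherwise put $D=(A-\alpha J)/\omega(A)$, whose symmetric part has entries in $[0,1]$. Use the cell $d=1$, $a=\psi=1$, $Z=0$. Its schedule is symmetric, so (B) holds. By (7) and (9),

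$$\operatorname{cost}(\mathcal S)\le\frac15+\frac3{20n}+\frac1{4n}=\frac15+\frac2{5n}.$$

Apply Theorem 4.4 with $\delta=1/(10n)$ and use $f_A=\omega(A)f_D$.

Finally, the symmetric part of $R_T$ has entries in $[1/3,2/3]$, so $\omega(R_T)\le1/3$. □

## 5.5 An asymmetric cell and the $0.066$ theorem

**Theorem 5.6** (Multi-saddle algorithm)**.** *There is a deterministic polynomial-time algorithm that, for every rational $T\in[0,1]^{m\times m}$, returns a rational $z\in\Delta_m$ with*

$$\rho_{G_T}(z,z)<0.066.$$

*Proof.* Take

$$a=\begin{pmatrix}3\\5\end{pmatrix},\qquad b=\begin{pmatrix}5\\-3\end{pmatrix},\qquad\kappa=\begin{pmatrix}-7/5\\14/3\end{pmatrix},\qquad Z=\frac{b\kappa^{\mathsf T}}{34}.$$

Then $a^{\mathsf T}b=0$ and $\|a\|^2=\|b\|^2=34$. In particular $a^{\mathsf T}Z=0$. We have

$$34P=\begin{pmatrix}9&15\\15&25\end{pmatrix},\qquad34Z=\begin{pmatrix}-7&70/3\\21/5&-14\end{pmatrix},$$

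so (C1) holds. Condition (C2) follows from

$$34(P+2Z-Z^{\mathsf T})=\begin{pmatrix}2&862/15\\1/15&11\end{pmatrix},\qquad
34\cdot\tfrac12Z^{\mathsf T}Z=\tfrac12\kappa\kappa^{\mathsf T}=\begin{pmatrix}49/50&-49/15\\-49/15&98/9\end{pmatrix}.$$

For (C3), put

$$s(\lambda)=\frac{287}{15(34+21\lambda)},\qquad\psi(\lambda)=a+\lambda s(\lambda)\,b.$$

Since $\kappa^{\mathsf T}a=287/15$ and $\kappa^{\mathsf T}b=-21$,

$$Z\psi(\lambda)=\frac{287/15-21\lambda s(\lambda)}{34}\,b=s(\lambda)\,b.$$

This proves (C3) and shows that $\zeta(\lambda)=s(\lambda)$. For $0\le\lambda\le1/4$,

$$0.487<\frac{1148}{2355}\le\zeta(\lambda)\le\frac{287}{510}<1.$$

Hence $\psi(\lambda)$ is positive, and we have a cell with $0.237<\zeta(\lambda)^2<1$.

By (7) and (9), its schedule satisfies

$$\operatorname{cost}(\mathcal S)\le\frac{\frac15+\frac3{20n}+\frac1{2n}}{1+0.237\cdot\frac2{45}}\le\frac{\frac15+\frac{13}{20n}}{1.0105}.$$

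Take $n=10^4$. The last numerator is $0.200065$, whereas $1.0105\cdot0.19799>0.200068$. Thus $\operatorname{cost}(\mathcal S)<0.19799$.

Apply Theorem 4.4 in case (A), with $D=D_T$ and $\delta=10^{-5}$. It returns $z$ with $f_{D_T}(z)<0.198$, and (2) gives $\rho_{G_T}(z,z)<0.066$. The schedule and $\delta$ do not depend on $T$ or $m$, so the running time is polynomial in the input length. □

**Algorithm 2: Common-Kernel Multi-Saddle Solver.** Given a rational common-kernel game $(R,R^{\mathsf T})$: (1) form $D=3R-J$; (2) build the schedule of Proposition 5.4 from the cell above, with $n=10^4$; (3) run Algorithm 1 with $\delta=10^{-5}$; (4) return $(z,z)$.

## 5.6 Rescaling and certified robustness

**Corollary 5.7** (Normalized symmetric games)**.** *For rational $A\in[0,1]^{m\times m}$, a rational symmetric $0.198$-ANE of $(A,A^{\mathsf T})$ can be computed in polynomial time.*

*Proof.* Following [1, Proposition 4.3], take $T=(2A+A^{\mathsf T})/3$. This kernel has entries in $[0,1]$ and satisfies $D_T=A$. Apply Theorem 5.6 and (2). □

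For a rational $m\times m$ game $G=(R,C)$, define

$$\eta^*(G)=\min_{T\in[0,1]^{m\times m}}\max\big\{\|R-R_T\|_\infty,\ \|C-R_T^{\mathsf T}\|_\infty\big\}.$$

**Corollary 5.8** (Neighborhood algorithm)**.** *Let $G$ be a rational square game.*

*(a) A rational symmetric profile with regret at most $0.066+2\eta^*(G)$ can be computed in polynomial time.*

*(b) If $G$ is symmetric and $n\ge2$, a rational symmetric profile with regret at most*

$$\Big(1+\frac5{2n}\Big)\Big(\frac1{15}+\frac25\,\eta^*(G)\Big)$$

*can be computed in time polynomial in $n$ and the input length.*

*Proof.* Part (a) uses the projection argument of [1, Theorem 5.13]. The minimization defining $\eta^*$ is a rational linear program. Compute a minimizing kernel $T$ and apply Theorem 5.6 to it. Passing from $G_T$ to $G$ changes each deviation payoff and each current payoff by at most $\eta^*$. Each regret therefore grows by at most $2\eta^*$.

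For (b), the symmetric part of $R$ is entrywise within $\eta^*$ of that of $R_T$. Hence $\omega(R)\le1/3+2\eta^*$, and Theorem 5.5 applies. □

*Remark* 5.9 (Certified radius). The bound in (a) is below $1/3$ whenever $\eta^*\le2/15$. The corresponding condition in [1, Remark 5.15] is $\eta^*<1/15$.

# 6 Limitations and open problems

The guarantees concern ordinary additive regret and do not give well-supported equilibria. Algorithm 2 solves $19{,}999$ linear programs for $20{,}000$ candidates, so it is a complexity result rather than a practical procedure. Example 4.5 and small values of $n$ in Theorem 5.5 are much cheaper and already improve on $1/5$. We prove no lower bound for the class, and neither the cell nor the joining pattern is claimed to be optimal. No computational experiments are reported, and the proofs do not rely on any.

**Open Problem 6.1** (Optimal schedule)**.** Determine the infimum of (3) over all schedules, and over symmetric schedules. By Theorem 4.4, any schedule of cost $c$ gives a polynomial-time $(c/3+\delta)$-ANE on rational common-kernel games for every fixed $\delta>0$.

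**Open Problem 6.2** (Beyond schedules)**.** Can a polynomial-time algorithm guarantee regret on $\mathcal C_{\mathrm{CK}}$ strictly below one third of the infimum over all schedules?

# 7 Conclusion

A sequence of saddle problems controls a weighted average of the regrets of several symmetric profiles, with a bound that depends only on a schedule of nonnegative matrices. An explicit schedule lowers the polynomial-time guarantee for rational common-kernel games from $1/5$ to $0.066$. The same constant replaces $1/5$ in the neighborhood bound for rational square games. The exact approximation threshold of the class remains open.
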